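# BATCH COMPLEXITY OF CONVEX REINFORCEMENT LEARNING IN CONTINUOUS MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Bellman-convex MDP with $d=d_s+d_a$ state–action dimensions, $\widetilde O(\varepsilon^{-2-d/2})$ generative-model samples recover $Q^\star$ uniformly, and $\widetilde O(\varepsilon^{-2-d_s/2})$ samples yield an $\varepsilon$-optimal policy. The known algorithms use polynomially many sequential rounds. We ask how many rounds are needed. For uniform recovery of a noisy convex Lipschitz function, the answer is exactly two in every dimension. The same holds for Bellman-convex MDPs with $d\le6$, but fails when the state dimension is large. In general, $\log_2(d/d_a)+O(1)$ batches attain the optimal rate for $Q^\star$, independently of the accuracy and the discount factor. This guarantee needs only that $Q^\star$ is convex and Lipschitz, and under that assumption it is tight up to an additive absolute constant. Policy learning at its optimal rate instead requires $\Theta(\log\log(1/\varepsilon))$ batches. Thus the task that needs fewer samples needs more interaction.

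**Keywords.** Reinforcement learning, convex value functions, batched sampling, minimax lower bounds.

## 1 INTRODUCTION

Simulator calls can run in parallel when their inputs are known in advance. The cost of reinforcement learning with a simulator therefore depends both on the number of samples and on the number of times the learner must wait for results. In tabular and generic Lipschitz MDPs, the second quantity is trivial, because a fixed design attains the optimal dependence on accuracy.

Convex MDPs behave differently. Anonymous (2026) introduced Bellman convexity and showed that it halves the dimension term in the sample exponent for $Q^\star$ recovery. Their method, Bellman envelope regression (BER), finds its sampling locations by sequential stochastic optimization and repeats the search at every Bellman update. Some adaptivity is essential to this gain, since a fixed design cannot know where a convex function has its corners. We determine how much.

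Our contributions are the following.

**Two-batch convex recovery.** A uniform pilot batch and one further batch recover a convex Lipschitz function at the fully sequential minimax rate. The result extends to Bellman-convex MDPs with $d\le6$. It cannot extend to all dimensions, because a Bellman-convex transition kernel can hide information that only a particular corner of $V^\star$ exposes.

**Nearly exact batch complexity for convex $Q^\star$.** If $Q^\star$ is convex and Lipschitz, then $\log_2(d/d_a)\pm O(1)$ batches are necessary and sufficient for the optimal rate. The algorithm requires no closure under Bellman updates.

**A reversed separation for policy learning.** At their respective optimal rates, $Q^\star$ recovery needs a number of batches independent of $\varepsilon$, whereas policy learning needs $\Theta(\log\log(1/\varepsilon))$. Both statements hold within the Bellman-convex class.

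## 2 BATCHED SAMPLING IN CONVEX CONTINUOUS MDPS

We use the model of Anonymous (2026). The feasible set $\mathcal X=\{(s,a):s\in\mathcal S,\ a\in\mathcal A(s)\}\subset\mathbb R^d$ is a known convex body, with $d_s,d_a\ge1$. The map $s\mapsto\mathcal A(s)$ is $L_A$-Lipschitz in Hausdorff distance. A query at $x\in\mathcal X$ returns a fresh pair $(Y,S')$, where $Y\in[0,1]$ has mean $c(x)$ and $S'\sim P_x$. Costs are minimized with discount $\gamma\in[0,1)$. Write $B=(1-\gamma)^{-1}$ and $F_v(x)=c(x)+\gamma P_xv$.

**Assumption 2.1 (Convex $Q^\star$).** *The function $Q^\star$ is convex and $L/(1+L_A)$-Lipschitz, for a known $L$.*

**Assumption 2.2 (Bellman convexity).** *The Bellman optimality operators on Q functions and on value functions each preserve the class of convex $[0,B]$-valued functions with a given Lipschitz bound. For every $v$ in the value class $\mathcal V$, the target $F_v$ is convex with a given Lipschitz bound.*

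Assumption 2.2 combines the two conditions of Anonymous (2026). It implies Assumption 2.1, since $V^\star\in\mathcal V$ and $Q^\star=F_{V^\star}$. Under it, we choose $L$ so that every such $F_v$ is $L/(1+L_A)$-Lipschitz.

A *$k$-batch algorithm* submits $k$ lists of queries and sees the answers to each list before choosing the next. Its budget $N$ bounds the total number of queries. Lower bounds use $\mathcal X=[-1,1]^d$. On this cube, let $k_{\rm cvx}$ and $k_{\rm Bell}$ be the least numbers of batches that achieve $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ with probability $2/3$ and $N=\widetilde O(\varepsilon^{-2-d/2})$, for every choice of Lipschitz bounds, under Assumptions 2.1 and 2.2 respectively. This budget is optimal even for fully sequential algorithms (Anonymous, 2026, Theorem 3.2).

Throughout, $\varepsilon$ is sufficiently small, $\delta\in(0,1/2)$, and $\ell=\log(1/(\varepsilon\delta))$. Constants $C$, and those in $\lesssim$ and $\asymp$, may depend on the dimensions, geometry, discount, and Lipschitz bounds. We count queries and make no claim about running time.

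## 3 MINIMAX-OPTIMAL $Q^\star$ LEARNING IN FEW BATCHES

This section describes which sampling locations suffice for recovery, shows how one pilot batch finds them, and states the resulting bounds.

### 3.1 Proximal Designs

Let $f:\mathcal X\to[0,B]$ be convex and $L/(1+L_A)$-Lipschitz. Let $\Pi$ be either the identity or the state projection, with rank $p$. Then $f_\Pi(y)=\min_{\Pi x=y}f(x)$ is convex and $L$-Lipschitz. Define
$$\Phi_u(x)=f(x)+\tfrac12|\Pi x-u|^2,\qquad K_u(h)=\{x\in\mathcal X:\Phi_u(x)\le\min_{\mathcal X}\Phi_u+h\}.$$
For $h\le1$, fix a $\sqrt h$-net $U_h$ of the $L$-neighborhood of $\Pi\mathcal X$, with $|U_h|\lesssim h^{-p/2}$. A finite set $D\subset\mathcal X$ is an *$h$-design* if it meets $K_u(h)$ for every $u\in U_h$. Labels $t$ on $D$ define the envelope
$$E_D[t](y)=\min_{w\ge0,\ \sum w_x=1}\Big\{\sum_{x\in D}w_xt(x)+L\Big|y-\sum_{x\in D}w_x\Pi x\Big|\Big\}.$$
The proximal objectives and the envelope come from BER. Our change is in how $D$ is found.

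### 3.2 Two-Batch Envelope Regression

Take $\Pi$ to be the identity, and suppose that queries return unbiased labels for $f$ in $[0,B]$.

**Algorithm 1: Two-batch envelope regression**

1. Query $C\varepsilon^{-2-d/2}\ell$ independent uniform points of $\mathcal X$. This is the *pilot*.
2. For a center $u$, select an ellipsoid of volume about $\varepsilon^{d/2}$ with the smallest estimated average of $\Phi_u$. Let $R_u$ be a fixed dilate of it, as specified in Section C.2.
3. Draw $C\varepsilon^{-d}\ell$ independent pairs $(x,u)$, with $x$ uniform in $\mathcal X$ and $u$ uniform in a large fixed ball. Put $x$ in $D$ when $x\in R_u$. This step makes no queries.
4. Query each point of $D$ exactly $\lceil C\varepsilon^{-2}\ell\rceil$ times, and return the envelope of the averages.

The pilot does not estimate $f$ to accuracy $\varepsilon$ near its corners. However, a small set $K_u(\varepsilon)$ is nearly optimal for a correspondingly large set of centers. The product of the two volumes is always $\gtrsim\varepsilon^d$, so Step 3 places enough points near every corner.

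### 3.3 Batch Complexity Guarantees

**Theorem 3.1 (Two batches).** *Suppose Assumption 2.2 holds and either $\gamma=0$ or $d\le6$. A two-batch algorithm with $N\lesssim\varepsilon^{-2-d/2}\ell^2$ achieves $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$. For every $\gamma$ and $d$, one batch requires $N\gtrsim\varepsilon^{-2-d}$ for success probability $2/3$.*

**Theorem 3.2 (General upper bound).** *Under Assumption 2.1, the same accuracy, confidence, and budget are attained with*
$$\Big\lceil\log_2\frac{d+4}{d_a}\Big\rceil+3\quad\text{batches}.$$

The next two bounds hold even if a query reveals $c(x)$ and the entire distribution $P_x$.

**Theorem 3.3 (Matching lower bound).** *Fix $\gamma\in(0,1)$ and $k\ge1$. Under Assumption 2.1, recovery of $Q^\star$ to accuracy $\varepsilon$ with probability $2/3$ in $k$ batches requires*
$$N\gtrsim_k\varepsilon^{-d_s/(2-2^{1-k}+1/d_s)}.$$
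*Consequently,*
$$\log_2\frac{d+4}{d_a}-3<k_{\rm cvx}<\log_2\frac{d+4}{d_a}+4.$$

**Theorem 3.4 (Bellman-convex dynamics can force a third batch).** *Fix $\gamma\in(0,1)$ and $d_s\ge2$. Under Assumption 2.2, the same recovery task in two batches requires $N\gtrsim\varepsilon^{-14d_s/27}$. Hence $k_{\rm Bell}\ge3$ whenever $d_s>27(d_a+4)$.*

**Discussion.** When $\gamma=0$, the problem is convex regression, and two batches suffice in every dimension. Every further batch is therefore a cost of the dynamics. The ratio $d/d_a$ appears because $V^\star$ can be learned with a smaller sample exponent than $Q^\star$. The difference, $d_a/2$, leaves a surplus of samples that can replace interaction. The proofs are in Sections C–E.

## 4 MINIMAX-OPTIMAL POLICY LEARNING IN FEW BATCHES

### 4.1 Policy Learning by Repeated Localization

For each center in state space, the learner maintains a region containing the near-minimizers of the proximal objective of $Q^\star$. A batch samples uniformly from these regions. The learner then solves the empirical Bellman equation through the envelope and uses its solution to shrink the regions. Each batch thus supports a complete fixed-point computation.

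### 4.2 Batch Complexity Guarantees

Set
$$\alpha=2+\frac{d_s}2,\qquad \kappa=\frac{d_a+d_s/2}{d+2},\qquad\theta=\frac{d_a}{\alpha+d_a}.$$

**Theorem 4.1 (Policy-learning upper bound).** *Under Assumption 2.1, a $k$-batch algorithm with*
$$N\lesssim k\,\varepsilon^{-\alpha/(1-\kappa^k)}\log^2\frac{k}{\varepsilon\delta}$$
*returns $\widehat V$ and $\widehat\pi$ such that, with probability at least $1-\delta$, both $\|\widehat V-V^\star\|_\infty$ and $\|V^{\widehat\pi}-V^\star\|_\infty$ are at most $\varepsilon$.*

**Theorem 4.2 (Policy-learning lower bound).** *Fix $\gamma\in[0,1)$. For every $k$-batch algorithm with budget $N$, there is an MDP satisfying Assumption 2.2 on which, with probability at least $1/2$,*
$$\|V^{\widehat\pi}-V^\star\|_\infty\ge C^{-k}N^{-(1-\theta^k)/\alpha}.$$
*The constant $C$ and the Lipschitz bounds do not depend on $k$ or $N$.*

**Discussion.** Theorem 4.1 gives $N=\widetilde O(\varepsilon^{-\alpha})$ once $\kappa^k\log(1/\varepsilon)\le1$. At that budget, Theorem 4.2 forces $\theta^k\log(1/\varepsilon)\lesssim k+\log\log(1/\varepsilon)$. The optimal policy rate therefore takes $\Theta(\log\log(1/\varepsilon))$ batches under either assumption.

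## 5 CONCLUSION

The statistical benefit of convexity for $Q^\star$ recovery is available after a bounded number of interactions. The further benefit for policy learning is not. For convex $Q^\star$, we determined the batch complexity up to an additive constant. For the smaller Bellman-convex class, we determined it exactly when $\gamma=0$ or $d\le6$ and showed that it can exceed two. Whether $k_{\rm Bell}$ is unbounded in the dimension remains open.

## A APPENDIX ROADMAP

| Appendix part | Role |
|---|---|
| Section B | Earlier work and borrowed techniques |
| Section C | All upper bounds and the one-batch lower bound |
| Section D | Logarithmic batch lower bound for convex $Q^\star$ |
| Section E | Two-batch lower bound under Bellman convexity |
| Section F | Policy-learning lower bound |

We use John's theorem: a convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilate about its center contains the body. It has the following consequence.

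**(J)** If $K'\subset K$ are convex bodies and $\operatorname{vol}K\lesssim\operatorname{vol}K'$, then $K$ lies in a bounded dilate of the John ellipsoid of $K'$.

Indeed, map that ellipsoid to the unit ball. A point of $K$ at distance $t$ then forces $\operatorname{vol}K\gtrsim t$.

We also fix a smooth cutoff $\chi:\mathbb R\to[0,1]$, equal to one on $[-1/2,1/2]$ and compactly supported in $(-1,1)$. For vectors, $\chi(y)=\prod_i\chi(y_i)$. The product rule and smooth approximation give:

**(S)** If $\psi$ is convex on $[-1,1]^m$, with absolute value and Lipschitz constant at most $b$, then $\chi\psi+C_mb|\cdot|^2$ is convex on $\mathbb R^m$.

## B LITERATURE REVIEW

**Convex reinforcement learning.** The closest work is Anonymous (2026), which supplies the model, both sequential rates, the envelope, and action extraction. Its centers can be processed in parallel, but each takes $\widetilde O(\varepsilon^{-2})$ sequential queries. Substituting a batched optimizer would still leave order $\log(1/\varepsilon)$ successive Bellman updates.

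**Convex regression.** Simchowitz et al. (2018) separate sequential from passive sampling in one dimension. Bonito et al. (2026) determine noiseless nonadaptive rates in all dimensions, and our one-batch bound is the noisy version of their truncated-cone example. Arya et al. (2012) use the product of primal and polar volumes to approximate a known convex body. Algorithm 1 applies this principle to a function known only through a noisy pilot.

**Batched learning.** Duchi et al. (2018) prove log-log round bounds for stochastic convex optimization, and Jiang and Ma (2024) do so for nonparametric contextual bandits. Section F adapts the nested-function idea of Duchi et al. by adding a branching family of states. Extending Zanette (2021), Johnson et al. (2024) show that polynomially many queries with $d$ linear features require $\Omega(\log\log d)$ batches. Section D embeds pointer chasing (Nisan and Wigderson, 1993) in a convex Q function. Theorem 3.1 uses variance reduction around a reference value function, as in Sidford et al. (2018).

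## C PROOFS OF THEOREMS 3.1, 3.2, AND 4.1

We state three lemmas, deduce the theorems, and then prove the lemmas. Failure probabilities are divided equally among the events used.

**Lemma C.1 (Proximal geometry).**

*(a) For $\lambda\ge1$, $\operatorname{vol}K_u(\lambda h)\le\lambda^d\operatorname{vol}K_u(h)$.*

*(b) The set $\Pi K_u(h)$ lies in a ball of radius $\sqrt{2h}$.*

*(c) If $|u-u'|\le\sqrt h$, then $K_u(h)\subset K_{u'}(3h)$.*

*(d) If $D$ is an $h$-design, then $f_\Pi\le E_D[f]\le f_\Pi+3h$. The map $t\mapsto E_D[t]$ is nonexpansive in sup norm.*

**Lemma C.2 (Pilot design).** *With probability at least $1-\delta$, Steps 1–3 of Algorithm 1 produce an $\varepsilon$-design of size $\lesssim\varepsilon^{-d/2}\ell$. This remains true if each pilot label is perturbed arbitrarily by at most $\varepsilon$.*

For $f=Q^\star$, an *$h$-localization* is a family of sets $R_u\subset\mathcal X$, $u\in U_h$, with
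$$K_u(3h)\subset R_u,\qquad\operatorname{vol}R_u\le C_0\operatorname{vol}K_u(h).$$
Here $C_0$ is a sufficiently large fixed constant. By Lemma C.1(a), $R_u=\mathcal X$ is a $1$-localization.

**Lemma C.3 (One batch of refinement).** *Suppose Assumption 2.1 holds and $0<\eta\le h\le1$. Given an $h$-localization, one batch of*
$$\lesssim h^{-p/2}(h/\eta)^d\eta^{-2}\log^2(2/(\eta\delta))$$
*queries yields, with probability at least $1-\delta$, an $\eta$-localization and $C\eta$-accurate uniform estimates of $V^\star$ and $Q^\star_\Pi$. For the state projection, it also yields a $C\eta$-optimal policy.*

**Step 1: Prove Theorem 4.1.**

Apply Lemma C.3 with the state projection along the scales $h_j=M^{\kappa^j-1}$, $0\le j\le k$. Choose $M$ so that $Ch_k=\varepsilon$. Apart from logarithms, batch $j$ costs
$$h_{j-1}^{\kappa(d+2)}h_j^{-(d+2)}=M^{(1-\kappa)(d+2)}=M^\alpha\lesssim\varepsilon^{-\alpha/(1-\kappa^k)}.$$

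**Step 2: Prove Theorem 3.2.**

Put $x=d_a/(d+4)$ and $k=\lceil\log_2(1/x)\rceil+2$. Then $\kappa=(d+d_a)/(2d+4)\le(1+x)/2$. The function $\ln(1+x)\ln(4/x)$ increases on $(0,1]$, because
$$\ln(4/x)\ge\ln4\ge(1+x)\ln(1+x)/x.$$
Thus $(1+x)^{\log_2(4/x)}\le4$, which gives $\kappa^k\le x$. Equivalently, $\alpha/(1-\kappa^k)\le2+d/2$.

Step 1 therefore estimates $V^\star$ to accuracy $\varepsilon$ within the budget. Collect the pilot during its first batch. The labels $Y+\gamma\widehat V(S')$ differ by at most $\varepsilon$ from the labels $Y+\gamma V^\star(S')$, which are unbiased for $Q^\star$. Lemma C.2 supplies an $\varepsilon$-design for $Q^\star$. One further batch estimates $Q^\star$ on this design to accuracy $2\varepsilon$, and Lemma C.1(d) gives uniform error $5\varepsilon$. Rescale $\varepsilon$.

**Step 3: Prove the upper bound in Theorem 3.1.**

For $\gamma=0$, use Algorithm 1. Otherwise take $\Pi$ to be the identity and $h=\varepsilon^{d/(d+4)}$.

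In the first batch, collect the pilot and independently apply Lemma C.3 from scale $1$ to scale $h$. The latter costs $\lesssim h^{-d-2}\ell^2$. This is within budget when $2d(d+2)\le(d+4)^2$, which holds for $d\le6$. Project the value estimate onto the compact class $\mathcal V$ in sup norm. The result $v_0$ satisfies $\|v_0-V^\star\|_\infty\lesssim h$.

The target $F_{v_0}$ is convex and independent of the pilot. One part of the second batch completes Algorithm 1 and gives $\|\widetilde F-F_{v_0}\|_\infty\lesssim\varepsilon$. The other part applies Lemma C.3 from scale $h$ to scale $\varepsilon$, with the empirical targets in its proof replaced by
$$\widehat F_v(x)=\widetilde F(x)+\frac\gamma m\sum_{i=1}^m(v-v_0)(S_i'),\qquad m\asymp(h/\varepsilon)^2\ell.$$
These targets satisfy condition (1) below by Hoeffding's inequality. The query locations do not depend on $\widetilde F$, so both parts fit in one batch. The second part costs
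$$\lesssim h^{-d/2}(h/\varepsilon)^{d+2}\ell^2=\varepsilon^{-2-d/2}\ell^2.$$

**Step 4: Prove the one-batch lower bound.**

Use self-loops and Bernoulli costs with mean $1/4+\lambda|x-z|$ or $1/4+\lambda\max\{|x-z|,h\}$, for a small fixed $\lambda$. Both models are Bellman-convex, and their optimal Q functions differ by at least $\lambda h$ at $z$. For $z$ uniform in $[-1/2,1/2]^d$, one batch has expected KL divergence $\lesssim Nh^{d+2}$ between the models. Take $h=3\varepsilon/\lambda$ and apply Pinsker's inequality. □

### C.1 Proof of Lemma C.1

Let $x_u$ minimize $\Phi_u$, and put $G=\Phi_u-\Phi_u(x_u)$. Contracting toward $x_u$ proves (a). Strong convexity in $\Pi x$ gives $G(x)\ge|\Pi(x-x_u)|^2/2$, which proves (b). For $x\in K_u(h)$ and $y\in\mathcal X$,
$$\Phi_{u'}(x)-\Phi_{u'}(y)\le h-G(y)+\sqrt h\big(\sqrt{2h}+\sqrt{2G(y)}\big)\le3h.$$
This proves (c).

In (d), nonexpansiveness is immediate, and the lower bound follows because $f_\Pi$ is convex and $L$-Lipschitz. The minimax theorem gives
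$$E_D[f](y)=\max_{|g|\le L}\min_{x\in D}\{f(x)+g\cdot(y-\Pi x)\}.$$
Fix $g$, let $x_g$ minimize $f(x)-g\cdot\Pi x$, and put $u=\Pi x_g+g$. Up to a constant, $\Phi_u(x)$ equals $f(x)-g\cdot\Pi x+|\Pi(x-x_g)|^2/2$. By (c), $D$ meets $K_u(3h)$. Every point of this set minimizes $f-g\cdot\Pi$ within $3h$, which proves the upper bound. □

### C.2 Proof of Lemma C.2

**Step 1: Estimate ellipsoid averages.**

Put $v=\varepsilon^{d/2}$. There is a family $\mathcal E$ of $\varepsilon^{-O(1)}$ ellipsoids in $\mathcal X$, with volumes in $[v,4^dv]$, such that every convex body in $\mathcal X$ of volume at least $(4d)^dv$ contains a member. Indeed, such a body contains an ellipsoid of volume $4^dv$, whose semiaxes are all $\gtrsim v$. Round the center and defining matrix of its half-dilate to a sufficiently fine lattice of spacing $\asymp v$. The result lies between the quarter-dilate and the original ellipsoid.

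For $E\in\mathcal E$, sum the pilot labels inside $E$ with weight $\operatorname{vol}\mathcal X/(N_1\operatorname{vol}E)$, where $N_1$ is the pilot size. By Bernstein's inequality and a union bound, every unperturbed sum is within $\varepsilon$ of the average of $f$ on $E$, and every total weight is at most two. The perturbed sums therefore have error at most $3\varepsilon$.

**Step 2: Localize every center.**

Let $E_u\in\mathcal E$ minimize this estimate plus the exact average of $|x-u|^2/2$. Let $h\ge\varepsilon$ be minimal with $\operatorname{vol}K_u(h)\ge(4d)^dv$. Then $\operatorname{vol}K_u(h)\lesssim v$. This follows from Lemma C.1(b) if $h=\varepsilon$, and otherwise from continuity of the volume in $h$, a consequence of part (a).

The nonnegative convex function $G=\Phi_u-\min\Phi_u$ has average at most $h+6\varepsilon\le7h$ on $E_u$. Each point in the half-dilate of $E_u$ is the center of a half-size copy contained in $E_u$. By Jensen's inequality, the half-dilate lies in $K_u(7\cdot2^dh)$, a set of volume $\lesssim v$. By (J), a fixed dilate $R_u$ of $E_u$ contains this set. Hence, simultaneously for all $u$,
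$$K_u(\varepsilon)\subset R_u,\qquad\operatorname{vol}R_u\lesssim\varepsilon^{d/2}.$$

**Step 3: Bound the volume product.**

Fix $u\in U_\varepsilon$, and define
$$K=K_u(\varepsilon/2),\qquad W=\{w:|w\cdot(x-x_u)|\le\varepsilon/4\text{ for all }x\in K\}.$$
Contracting any $y\in\mathcal X$ toward $x_u$ shows that $|w\cdot(y-x_u)|\le\max\{\varepsilon/4,G(y)/2\}$ for $w\in W$. For $x\in K$, it follows that
$$\Phi_{u+w}(x)-\Phi_{u+w}(y)=G(x)-G(y)-w\cdot(x-y)\le\varepsilon.$$
Thus $K\subset K_{u+w}(\varepsilon)\subset R_{u+w}$, and every pair in $K\times(u+W)$ is retained.

The set $W$ contains $\varepsilon/(8d)$ times the polar of the centered John ellipsoid of $K$. Therefore
$$\operatorname{vol}K\,\operatorname{vol}W\gtrsim\varepsilon^d.$$
Moreover, $K$ contains $x_u+(\varepsilon/C)(\mathcal X-x_u)$, so $W$ is bounded independently of $\varepsilon$. One fixed ball thus contains all the sets $u+W$.

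By a union bound, the $C\varepsilon^{-d}\ell$ pairs meet $K\times(u+W)$ for every $u\in U_\varepsilon$. Each pair is retained with probability $\lesssim\varepsilon^{d/2}$, so Chernoff's inequality bounds $|D|$. The algorithm stops if that bound fails. □

### C.3 Proof of Lemma C.3

**Step 1: Sample the regions.**

Write $\ell'=\log(2/(\eta\delta))$. Form $D$ from $C(h/\eta)^d\ell'$ uniform points in each $R_u$. Given $u'\in U_\eta$, choose $u\in U_h$ within $\sqrt h$. Lemma C.1 gives $K_{u'}(\eta)\subset R_u$ and
$$\operatorname{vol}K_{u'}(\eta)\ge\Big(\frac\eta{3h}\Big)^d\operatorname{vol}K_u(h)\gtrsim(\eta/h)^d\operatorname{vol}R_u.$$
In John position, $K_{u'}(\eta)$ contains $d+1$ small balls around the vertices of a regular simplex. Each occupies a constant fraction of its volume. With the required probability, $D$ meets all these balls for every $u'$. Then $D$ is an $\eta$-design, and
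$$\operatorname{vol}\operatorname{conv}(D\cap K_{u'}(\eta))\gtrsim\operatorname{vol}K_{u'}(\eta).$$

**Step 2: Solve the empirical Bellman equation.**

Query each point of $D$ exactly $\lceil C\eta^{-2}\ell'\rceil$ times, and let $\widehat F_v(x)$ average $Y+\gamma v(S')$. Hoeffding's inequality, applied only to the fixed function $V^\star$, gives the first of the following bounds:
$$\max_D|\widehat F_{V^\star}-Q^\star|\lesssim\eta,\qquad\max_D|\widehat F_v-\widehat F_{v'}|\le\gamma\|v-v'\|_\infty.\tag{1}$$
The second is deterministic. The rest of the proof uses only (1).

The map sending $v$ to $s\mapsto\min_{a\in\mathcal A(s)}E_D[\widehat F_v](\Pi(s,a))$ is a $\gamma$-contraction. By Lemma C.1(d), it moves $V^\star$ by $\lesssim\eta$. Its fixed point $\widehat V$ therefore has error $\lesssim\eta$. The labels $t=\widehat F_{\widehat V}$ satisfy $\max_D|t-Q^\star|\le e$ for a known $e\asymp\eta$, and $E_D[t]$ estimates $Q^\star_\Pi$ within $e+3\eta$.

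For the state projection, take optimal envelope weights at $s$ and put $(\bar s,\bar a)=\sum w_xx$. Let $\widehat\pi(s)$ be the point of $\mathcal A(s)$ nearest $\bar a$. Then
$$Q^\star(s,\widehat\pi(s))\le\sum w_xQ^\star(x)+L|s-\bar s|\le\widehat V(s)+e\le V^\star(s)+C\eta.$$
Hence $\widehat\pi$ is $BC\eta$-optimal.

**Step 3: Update the regions.**

Let $D_{u'}$ contain the points where $t(x)+|\Pi x-u'|^2/2$ is within $\eta+2e$ of its minimum on $D$. Then
$$D\cap K_{u'}(\eta)\subset D_{u'}\subset K_{u'}(3\eta+4e).$$
By Step 1, Lemma C.1(a), and (J), a fixed dilate of the John ellipsoid of $\operatorname{conv}D_{u'}$ contains $K_{u'}(3\eta)$ and has volume $\lesssim\operatorname{vol}K_{u'}(\eta)$. Intersect it with $\mathcal X$. The last constant does not depend on $C_0$, so this is an $\eta$-localization. □

## D PROOF OF THEOREM 3.3

We construct an MDP whose Bellman equation follows pointers through a tree of hidden tables. Each pointer is represented by the tip of a convex cone, and minimization over actions extracts the table entry stored at that tip.

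Write $n=d_s$, and fix a sufficiently small $\beta>0$ depending only on $n$ and $\gamma$. Constants $C$ in Steps 2–4 are independent of $\beta$. Other constants may depend on $\beta$ and $k$.

**Step 1: Define the hidden tables.**

Let $R$ be the $2^k$-th power of a large integer. For $0\le j\le k$, put
$$r_j=R^{-2^{-j}},\qquad G_j=(r_j\mathbb Z\cap[0,\beta^{n+1}])^n.$$
Thus $|G_j|\asymp r_j^{-n}$. Take a balanced tree with one root and $m_j=(Rr_{j-1})^n$ nodes at level $j\in\{1,\dots,k\}$. The root has one child, and each node at level $1\le j<k$ has $r_j^{-n}$ children.

The root holds a uniform pointer $z_{\rm root}\in G_0$. Each level-$j$ node $\nu$, $j\ge1$, holds an independent uniformly random table $T_\nu:G_{j-1}\to G_j$. Its pointer is $z_\nu=T_\nu(z_{\operatorname{parent}(\nu)})$. Every level has
$$m_j|G_{j-1}|\asymp R^n\tag{2}$$
table entries.

**Step 2: Specify an MDP by its Q function.**

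We use disjoint cubes in $\mathcal S$, called *cells*. In a cell with center $s_0$ and half-side $\rho$, write $y=(s-s_0)/\rho$ and $b=a_1/\rho$. Each cell has a $C$-Lipschitz *profile* $\phi(y,b)$, compactly supported in $(-1,1)^{n+1}$, such that $\phi+|y|^2+b^2$ is convex. Define
$$Q(s,a)=B/2+\lambda\Big(|s|^2+|a|^2+\sum_{\rm cells}\rho^2\phi(y,b)\Big).$$
This function is convex, with Lipschitz constant $O(\lambda)$. Its minimum over actions is $V(s)=B/2+\lambda(|s|^2+\Delta(s))$, where $\Delta=0$ outside the cells and, inside a cell,
$$\Delta(s)=\rho^2W(y),\qquad W(y)=\min_b\{b^2+\phi(y,b)\}.$$

At each $x=(s,a)$, we will exhibit a finite representation
$$\rho^2\phi(y,b)=e(x)+\sum_iq_i(x)\Delta(s_i(x)),\qquad q_i\ge0,\quad\sum_iq_i\le\gamma.\tag{3}$$
Outside the cells, both sides are zero. Let $P_x$ move to $s_i(x)$ with probability $q_i(x)/\gamma$, and otherwise to a fixed state outside all cells. Set
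$$c(x)=Q(x)-\gamma P_xV=\tfrac12+\lambda\big(|x|^2+e(x)-\gamma P_x|\cdot|^2\big).$$
For small fixed $\lambda$, this cost lies in $[0,1]$. Uniqueness of the Bellman fixed point gives $Q^\star=Q$, so Assumption 2.1 holds. The answer to a query depends only on $e(x)$, $q_i(x)$, and $s_i(x)$. It does not involve the values $\Delta(s_i(x))$.

**Step 3: Store a pointer and test equality.**

Put $\Lambda_i=\beta^{-i-1}$ for $1\le i\le n$, so that $\Lambda_i|z_i|\le1$ on every $G_j$. The *level-$j$ test functions* are
$$g_{i,u}(z)=|u-z_i|-\Lambda_iz_i(2u-z_i),\qquad g'_{i,u}(z)=\mathbf 1\{z_i\ne u\},$$
where $u\in r_j\mathbb Z\cap[-2,2]$. Their absolute values are at most $8$. For a small constant $c_0$, set
$$\rho_0=c_0R^{-1/(2n)},\qquad\rho_{j+1}^2=\beta^{n+4}r_j\rho_j^2.$$
For each node $\nu$ at level $j\ge1$ and each level-$j$ test function $g$, we construct a *register*. This is a known state at which
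$$\Delta=\rho_j^2g(z_\nu)+\text{a known constant}.$$

Suppose $1\le j<k$ and the registers of $\nu$ exist. For each $\zeta\in G_j$, add an *equality cell* of half-side $\rho_j$ with profile
$$\phi(y,b)=2\beta\chi(y,b)(J|b|-b),\qquad J=\sum_ig'_{i,\zeta_i}(z_\nu).$$
The profile is admissible by (S). It satisfies (3) by reading $n$ registers, with total weight at most $2n\beta$. If $J\ge1$, then $W(0)=0$. If $J=0$, the minimum is attained at $b=\beta$. At the center of the cell we therefore have
$$\Delta=-\beta^2\rho_j^2\mathbf 1\{z_\nu=\zeta\}.\tag{4}$$

**Step 4: Perform a table lookup.**

Let $\nu$ have level $j<k$, let $\mu$ be a child, and let $g$ be a level-$(j+1)$ test function. Write $z=z_\nu$, $r=r_j$, and $\rho=\rho_j$. We construct the register for $(\mu,g)$ from $n+1$ cells of half-side $\rho$.

Let $H(t)=\mathbb E|t+r\xi|$, with $\xi$ uniform on $[-1/2,1/2]$. This convex function is minimized at zero and has $H''=2/r$ on $(-r/2,r/2)$. Define
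$$\psi_0(y)=\sum_i\big[H(y_i-z_i)-\Lambda_iz_i(2y_i-z_i)\big]-\beta^3r\big(8-g(T_\mu(z))\big)\chi\Big(\frac{2(y-z)}r\Big).$$
The last term has Hessian norm at most $C\beta^3/r$ and is supported where the sum has Hessian $(2/r)I$. Thus $\psi_0$ is convex and $C$-Lipschitz, and it is bounded by $C$ on $[-1,1]^n$. Give cell $0$ the profile $\beta\chi(y,b)\psi_0(y)$, which is admissible by (S). The minimizing $b$ is zero, since $|b|>1/2$ costs at least $1/4-C\beta$. Hence $W_0=\beta\psi_0$ on $\|y\|_\infty\le1/2$.

We verify (3) for $j\ge1$. Round $y_i+r\xi$ without bias to an adjacent grid point $u$. The $i$-th summand of $\psi_0$ equals $\mathbb Eg_{i,u}(z)$, so the sum can be read from registers with total weight at most $n\beta$.

For the remaining term, let $\zeta$ be a point of $G_j$ nearest $y$. The term vanishes unless $\zeta=z$. By (4), it is obtained by reading the equality cell for $\zeta$ with weight
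$$\beta^2r\,\chi(y,b)\big(8-g(T_\mu(\zeta))\big)\chi\big(2(y-\zeta)/r\big)\in[0,16\beta^2].$$
This weight involves only the entry $T_\mu(\zeta)$. For $j=0$, put the whole profile into $e(x)$. It then depends only on $z_{\rm root}$ and the same entry.

For $1\le i\le n$, let $y_{i\leftarrow b}$ denote $y$ with coordinate $i$ replaced by $b$. Give cell $i$ the profile
$$\phi_i(y,b)=\beta\chi(2^iy,2^ib)\,W_{i-1}(y_{i\leftarrow b}).$$
This satisfies (3) with one known transition into cell $i-1$. Define
$$\psi_i(y)=\min_{b\in\mathbb R}\{\Lambda_ib^2+\psi_{i-1}(y_{i\leftarrow b})\}.$$
These functions are again convex, $C$-Lipschitz, and bounded by $C$ on the cube.

We claim that $W_i=\beta^{i+1}\psi_i$ on $\|y\|_\infty\le2^{-i-1}$. By induction, $\phi_i$ is $\beta^{i+1}\psi_{i-1}(y_{i\leftarrow b})$ times its cutoff, so it is admissible by a rescaling of (S). The minimizer defining $\psi_i$ has $|b|\le C\beta<2^{-i-1}$, where the cutoff equals one. It is therefore a local minimizer of the convex function $b^2+\phi_i(y,b)$, and hence a global one. This proves the claim.

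Finally, $\psi_n=\min_y\{\psi_0(y)+\sum_i\Lambda_iy_i^2\}$. Completing squares produces the terms $\Lambda_i(y_i-z_i)^2$, and then every term is minimized at $y=z$. Thus
$$\psi_n=nH(0)-\beta^3r\big(8-g(z_\mu)\big).$$
At the center of cell $n$, $\Delta$ equals $\rho_{j+1}^2g(z_\mu)$ plus a known constant. This is the required register.

**Step 5: Pack the cells.**

Since $\prod_{i<j}r_i=(Rr_j)^{-2}$, we have $\rho_j^n\le\rho_0^n/m_{j+1}$ for $j<k$. There are $\lesssim m_{j+1}$ equality cells of half-side $\rho_j$. There are $\lesssim m_{j+1}/r_{j+1}\le m_{j+1}R^{1/2}$ lookup cells of that size. Their total volume is $\lesssim c_0^n$. For small $c_0$, each of the $k$ sizes fits in a grid inside its own slab of $\mathcal S$, with room left over.

The registers for $g'_{i,u}$ show that an estimate of $Q^\star$ with error below
$$\lambda\rho_k^2/2\asymp R^{-(2-2^{1-k}+1/n)}\tag{5}$$
determines every leaf pointer. On the other hand, a query reveals at most $z_{\rm root}$ and one entry $T_\mu(\zeta)$, whose address $(\mu,\zeta)$ is a known function of the query.

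**Step 6: Bound the progress of a batched learner.**

Draw a uniform path $\nu_1,\dots,\nu_k$, independent uniform points $Z_j\in G_j$, and independent uniform tables. Set $z_{\rm root}=Z_0$ and overwrite entry $(\nu_j,Z_{j-1})$ by $Z_j$ for each $j$. The resulting instance has the law of Step 1 and is independent of the path. By Markov's inequality, with probability at least $7/8$, every $\nu_j$ is addressed by at most $N_j=8kN/m_j$ queries.

Couple the real run to an ideal run in which batch $t$ is answered with only the overwrites at levels $j<t$. In the ideal run, the queries in batches $1,\dots,j$ are independent of $Z_{j-1}$, given the path. Among those queries, consider the first $\lfloor N_j\rfloor$ that address $\nu_j$. They include the address $(\nu_j,Z_{j-1})$ with probability at most $N_j/|G_{j-1}|$, which is $\lesssim NR^{-n}$ by (2).

If no such hit occurs and the real run obeys all the bounds $N_j$, the runs coincide by induction on batches. The ideal output is independent of $Z_k$. The probability of recovering every leaf pointer is therefore at most
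$$1/8+CNR^{-n}+1/|G_k|.$$
Success probability $2/3$ forces $N\gtrsim R^n$. Choose the largest admissible $R$ for which the left side of (5) exceeds $\varepsilon$. Consecutive admissible values have bounded ratio, so the sample bound follows.

**Step 7: Deduce the number of batches.**

The budget $\widetilde O(\varepsilon^{-2-d/2})$ requires
$$2^{-k}\le\frac{d_a+4}{d+4}+\frac1{2d_s}.$$
If $2d_s\ge d+4$, this gives $2^{-k}\le(d_a+5)/(d+4)$. Otherwise the same inequality holds because its right side exceeds $1/2$. Now use $d_a+5<8d_a$ and Theorem 3.2. □

## E PROOF OF THEOREM 3.4

The obstacle is that Bellman convexity constrains $F_v$ for every convex $v$, including functions that are flat in some direction. We use a signed measure that responds to a spherical corner much more strongly than to any such function.

Write $n=d_s$. For small $\tau>0$, define
$$\sigma(v)=\int_{\mathbb S^{n-1}}\int_0^\infty\chi''\Big(\frac{t-1}\tau\Big)v(tu)\,dt\,du.$$
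This measure has total mass zero, uniformly bounded density, and support in the ball $\mathbb B_2$ of radius two. Write $v_{ee}$ for the second derivative in direction $e$.

**Lemma E.1 (Spherical test measure).** *The measure $\sigma$ is nonnegative on convex functions, and $\sigma(\max\{|\cdot|,1\})\asymp\tau^2$. For every smooth convex $1$-Lipschitz $v$ and every unit vector $e$,*
$$\sigma(v)\lesssim\tau^{7/3}+\int_{\mathbb B_2}v_{ee}.$$

**Step 1: Construct the family.**

Let $h$ be small, $r=\sqrt h$, and $\tau=r^{3/7}$. Pack $\asymp r^{-n}$ cubes of half-side $r$ into $[0,1]^n$, with local coordinates $y\in[-1,1]^n$. Independently and uniformly choose a marked cube, a bit $\omega$, a point $z\in[-3/4,-1/4]^n$, and a point $w$ with $|w|\le1/4$. For small fixed $\lambda$, use the cost
$$c(s)=\tfrac14+\lambda\Big(|s|^2+\max\big\{2|s-z|,\ 2h+\max(|s-z-hw|,hr)\big\}\Big).$$
The first branch of the outer maximum is active for $|s-z|\ge3h$, and the second for $|s-z|\le h$. Actions have no effect.

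States outside the cubes move to $z$. A state inside a cube moves to $z+h(y+r\xi)$ with probability $\beta\chi(y)$, and otherwise to $z$. Here $\xi$ is uniform in the ball of radius $2+\sqrt n$, and $\beta$ is a small constant.

In the marked cube, add to this kernel $\omega\beta^2\chi((y-w)/r)$ times the image of $\sigma$ under $x\mapsto z+h(w+rx)$. Wherever this addition is nonzero, $\chi(y)=1$, and the original kernel has density at least $\beta/C$ on $\mathbb B_2$ in the coordinate $x$. The result is therefore a probability kernel.

**Step 2: Verify Bellman convexity.**

Put $L=\lambda(4\sqrt n+4)$, so that $c$ is $L/2$-Lipschitz. Let $v$ be convex and $L$-Lipschitz. By approximation, assume it is smooth. The function
$$G(y)=\mathbb Ev(z+h(y+r\xi))-v(z)$$
is convex, with $|G|+|\nabla G|\le ChL$. Put $\tilde v(x)=v(z+h(w+rx))/(hrL)$. In the marked cube,
$$Pv-v(z)=\beta\chi(y)G(y)+\omega\beta^2hrL\,\chi((y-w)/r)\,\sigma(\tilde v).$$
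In other cubes the last term is absent.

Differentiate twice in a unit direction $e$ of the variable $y$. The first term contributes at least $\beta\chi G_{ee}-C\beta hL$. On the support of the second term,
$$\beta\chi G_{ee}\ge\frac{\beta hL}{Cr}\int_{\mathbb B_2}\tilde v_{ee}.$$
By Lemma E.1 and $\tau^{7/3}=r$, the second term contributes at least
$$-\frac{C\beta^2hL}r\Big(r+\int_{\mathbb B_2}\tilde v_{ee}\Big).$$
These constants are independent of $\beta$. For small $\beta$, the sum is at least $-C\beta hL$. In the original coordinates, $D^2Pv\succeq-C\beta LI$, which is absorbed by the term $\lambda|s|^2$ in the cost.

Thus $F_v$ is convex. The same formula gives $\operatorname{Lip}(Pv)\le CrL$, so $F_v$ is $L$-Lipschitz for small $h$. It takes values in $[0,B]$ when $v$ does. On the cube, minimizing a Q function over actions preserves convexity and its Lipschitz bound. Both closure conditions follow.

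**Step 3: Hide the bit for two batches.**

Every transition lands near $z$, where $V^\star(s)=c(s)+\gamma Bc(z)$ for both values of $\omega$. On the support of the added measure, $V^\star$ is a convex quadratic plus $\lambda hr\max\{|x|,1\}$. By Lemma E.1, changing $\omega$ changes $Q^\star$ at $y=w$ in the marked cube by
$$\gtrsim hr\tau^2=h^{27/14}.$$

The first batch meets the ball of radius $3h$ around $z$ with probability $\lesssim Nh^n$. Consider an ideal run that uses $\omega=0$ throughout and answers the first batch using only the first branch of the cost. Its queries in both batches are independent of $w$ and the marked cube. Each query meets the support of the kernel perturbation with probability $\lesssim r^n\cdot r^n=h^n$.

The real and ideal runs therefore agree with probability $1-O(Nh^n)$, and the ideal output is independent of $\omega$. Taking $h=C\varepsilon^{14/27}$ proves $N\gtrsim\varepsilon^{-14n/27}$. This exponent exceeds $2+d/2$ exactly when $d_s>27(d_a+4)$. □

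### E.1 Proof of Lemma E.1

Two integrations by parts give
$$\sigma(v)=\tau^2\iint\chi((t-1)/\tau)\,v_{uu}(tu)\,dt\,du.$$
Read in the sense of distributions, this proves the first two claims.

Let $b=\tau^{1/3}$. Directions with $|u\cdot e|\le b$ have measure $\lesssim b$, and $\int v_{uu}\,dt\le2$ along each ray. They contribute $\lesssim b\tau^2$.

For the other directions, write $(u\cdot e)u=e-e_\perp$ with $e_\perp\perp u$. Since $D^2v\succeq0$,
$$b^2v_{uu}\le2v_{ee}+2\operatorname{tr}(D^2v|_{u^\perp}).$$
The divergence theorem on the sphere gives
$$\int\operatorname{tr}(D^2v(tu)|_{u^\perp})\,du=\frac{n-1}t\int u\cdot\nabla v(tu)\,du\lesssim1.$$
These directions therefore contribute $\lesssim\tau^2b^{-2}(\tau+\int_{\mathbb B_2}v_{ee})$. Adding the two bounds proves the lemma. □

## F PROOF OF THEOREM 4.2

The construction refines the optimal action on successively smaller state cubes. We then show that, along a random sequence of nested cubes, each batch reveals only one refinement. All constants are independent of $k$.

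**Step 1: Construct nested action perturbations.**

For $M\ge1$ and $0\le j\le k$, put $h_j=16^{-j-1}M^{\theta^j-1}$ and $\rho_j=\sqrt{h_j/h_0}$. The level-zero cube is $\mathcal S$. Pack the central half of each level-$(j-1)$ cube with a grid of cubes of half-side $\rho_j$. Since $\rho_j\le\rho_{j-1}/4$, level $j$ has $m_j\ge C^{-k}h_j^{-d_s/2}$ cubes.

Give each cube $\nu$ a rescaled cutoff $\chi_\nu$ and an independent uniform vector $\xi_\nu$ in the unit ball of $\mathbb R^{d_a}$. For $1\le j\le k+1$, define
$$g_j(s)=\sum_{i<j}h_i\sum_{\nu\text{ at level }i}\chi_\nu(s)\xi_\nu,\qquad f_j(s,a)=2^{-j}|a-g_j(s)|+b_j,$$
where $b_1=0$ and $b_{j+1}=b_j+2^{1-j}h_j$. We have $|g_j|\le1/8$, $\|Dg_j\|\le C$, and $\|D^2g_j\|\le Cj$. Writing the norm as a supremum of linear forms shows that $f_j+C|s|^2$ is convex, uniformly in $j$.

Use self-loops and Bernoulli costs with mean
$$c(s,a)=\tfrac14+\lambda\big(C|s|^2+\max_jf_j(s,a)\big)\in[1/4,1/2],$$
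where $\lambda$ is small and fixed. Then $F_v=c+\gamma v(s)$, so Assumption 2.2 holds with Lipschitz bounds $O(B\lambda)$.

For $i>j$, we have $|g_i-g_j|\le2h_j$ and $b_i-b_j\le2^{2-j}h_j$. Hence
$$f_i-f_j\le2^{-j-1}\big(10h_j-|a-g_j(s)|\big).\tag{6}$$
At $a=g_{k+1}(s)$, every $f_j$ is at most $b_{k+1}$. Any action $a$ therefore has excess cost at least
$$\lambda2^{-k-1}|a-g_{k+1}(s)|.\tag{7}$$

**Step 2: Control the information along a random path.**

Choose a uniform nested path $\nu_0,\dots,\nu_k$, independently of the MDP. Stop the algorithm if some batch $j$ proposes more than $N_j=8kN/m_j$ queries with state in $\nu_j$. By Markov's inequality, this happens with probability at most $1/8$.

Compare the stopped run with an ideal stopped run. In batch $j$, the ideal oracle replaces $\max_if_i$ by $\max_{i\le j}f_i$ at states in $\nu_j$. Its answers through batch $j$ do not involve $\xi_{\nu_j},\dots,\xi_{\nu_k}$. In particular, the queries of batch $j$ are independent of $\xi_{\nu_{j-1}}$, given the path and the earlier path vectors.

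On $\nu_j$ we have $g_j=\sum_{i<j}h_i\xi_{\nu_i}$. Each query of batch $j$ in $\nu_j$ thus satisfies $|a-g_j|\le10h_j$ with probability at most $(10h_j/h_{j-1})^{d_a}$. By (6), the two oracles agree outside this region, and their means differ by $O(h_j)$ inside it. The chain rule gives
$$\operatorname{KL}(\text{ideal}\,\|\,\text{real})\le C^kN\sum_{j=1}^kh_j^{\alpha+d_a}h_{j-1}^{-d_a}\le C_1^kNM^{-\alpha}.$$
Choose $M^\alpha=32C_1^kN$. By Pinsker's inequality, the joint laws of the instance, path, and stopped run are within $1/8$ in total variation.

**Step 3: Convert uncertainty into policy loss.**

Let $\bar a$ be the mean first action of the returned policy at the center of $\nu_k$. In the ideal run, $\bar a-g_k$ is independent of $\xi_{\nu_k}$. Thus $|\bar a-g_{k+1}|\le h_k/8$ has probability at most $1/8$ there, and at most $3/8$ in the original run.

On the complementary event, (7) and Jensen's inequality give
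$$\|V^{\widehat\pi}-V^\star\|_\infty\ge\lambda2^{-k-4}h_k\ge C^{-k}N^{-(1-\theta^k)/\alpha}.$$
Averaging yields a single MDP on which this occurs with probability at least $1/2$. □
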